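# Secure CKKS-Based Identification of Multi-Participant ARX Systems with a Shorter Noise Truncation and a Fixed Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies encrypted identification of multi-participant autoregressive systems with exogenous input (ARX systems). The Cheon-Kim-Kim-Song (CKKS) cryptosystem is used in ring dimension $N$, with discrete Gaussian noise of width $\sigma$ truncated at $\Gamma$. Chen, Zhang and Wang proved indistinguishability under chosen-plaintext attack (IND-CPA) for $\Gamma\ge\sqrt2\sigma\ln N$. They also obtained a mean square error $O(K^{-p_1})$, $p_1<1$, with a modulus that grows with the horizon $K$. Both results are improved.

First, $\Gamma\ge\sigma\sqrt{2\ln N}$ is shown to suffice. For constant $\sigma$ and ternary secrets, this holds under the same Gaussian ring learning with errors (RLWE) assumption. For every polynomially bounded $\sigma$, it holds with truncated Gaussian secrets and an odd squarefree modulus, under Gaussian RLWE in dimension $\Theta(N/\ln^2N)$. Second, a depth-one algorithm is given whose cryptographic parameters do not depend on $K$. For bounded, cooperatively exciting data with martingale difference noise, its mean square error is $O(1/K)$. It stays secure after the estimate is released, against semi-honest coalitions that exclude the decrypting sensor.

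## 1 Introduction

ARX models describe an output through its own past and an exogenous input, and estimating their coefficients is a basic problem of system identification (Ljung, 1999). When several sensors observe systems with a common parameter, their records can be pooled at a fusion center. Homomorphic encryption lets the center process these records without reading them.

Tan et al. (2023) followed this approach with a threshold Paillier cryptosystem. Adamek et al. (2024) used CKKS (Cheon et al., 2017), which rests on the RLWE problem (Lyubashevsky et al., 2013) and is believed to resist quantum attacks. The work closest to this paper is Chen et al. (2025), which analyzes both the security and the convergence of a CKKS-based algorithm. It leaves two difficulties.

The first concerns the truncation of the encryption noise. Implementations cut the Gaussian at about $6\sigma$ (Chen, Laine and Player, 2017). Theorem 1 of Chen et al. (2025) needs $\Gamma\ge\sqrt2\sigma\ln N$, which is $13.7\sigma$ for $N=2^{14}$. Its proof makes the statistical distance between the two noises negligible, which is impossible for $\sigma\ge1$ and $\Gamma=O(\sigma\sqrt{\ln N})$.

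Rényi divergence permits shorter truncations for search problems and for publicly sampleable decision problems (Bai et al., 2018). For unstructured LWE, one can pass from search to decision without using more samples (Micciancio and Mol, 2011; Bogdanov et al., 2026), but we know of no such reduction for RLWE. Boudgoust et al. (2025) treat general bounded errors for module-LWE with a restricted number of samples.

The second difficulty is a conflict between accuracy and security. Theorem 2 of Chen et al. (2025) gives the rate $O(K^{-p_1})$ with $\frac12<p_1<1$, and it needs the scaling factor and the modulus to grow with $K$. Their Corollary 1 concludes that their algorithm cannot be both secure and convergent.

The contributions of this paper are the following.

- **A shorter truncation is proved secure.** Compared to Chen et al. (2025), the factor $\ln N$ is replaced by $\sqrt{\ln N}$. For constant $\sigma$, the encryption scheme and the hardness assumption are unchanged. The proof writes the truncated Gaussian exactly as a signed mixture of shifted Gaussians. For constant $\sigma$, the threshold $\sigma\sqrt{2\ln N}$ is optimal to first order among such mixtures of polynomial weight.
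- **The same threshold is obtained for wide noise.** This uses truncated Gaussian secrets, an odd squarefree modulus, and RLWE of the same width in a subring of polylogarithmic index.
- **Security and the rate $O(1/K)$ are achieved together.** The system assumptions and the attack model are those of Chen et al. (2025), but the modulus is fixed and the security proof covers the released estimate. In exchange, the honest decrypting sensor sees block sums of data products and solves one small linear system.

Section 2 describes the cryptosystem and the problem. Section 3 states the algorithm and the results. Section 4 evaluates the bounds for practical parameters, and Section 5 concludes. The proofs are in the appendices.

*Notations.* $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms, applied to polynomials through their coefficients. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $s_{\min}$ is the least singular value. The symbol $*$ denotes convolution. The ring dimension $N$ is the security parameter, and *negligible* means $N^{-\omega(1)}$. An *efficient* algorithm is a classical or quantum polynomial-time algorithm.

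## 2 Preliminaries and problem formulation

### 2.1 Preliminaries on CKKS cryptosystem

Let $N$ be a power of two, $R=\mathbb Z[x]/(x^N+1)$ and $R_{\mathfrak q}=R/\mathfrak qR$. Let $\chi_\sigma$ be the law on $\mathbb Z$ with $\chi_\sigma(g)\propto e^{-g^2/(2\sigma^2)}$. Let $\psi$ and $\tau$ be $\chi_\sigma$ conditioned on $|g|\le\Gamma$ and on $|g|>\Gamma$, respectively. Then

$$\chi_\sigma=(1-\varepsilon)\psi+\varepsilon\tau,\qquad \varepsilon:=\chi_\sigma(\{|g|>\Gamma\})\le2e^{-\Gamma^2/(2\sigma^2)},\tag{1}$$

where the inequality is Lemma 2.4 of Banaszczyk (1995). A ring element is drawn from a law on $\mathbb Z$ by drawing its coefficients independently. All parameters are computable from $N$ in polynomial time, and $\sigma$, $1/\sigma$, $\Gamma$, $\ln\mathfrak q$ are polynomially bounded.

The cryptosystem uses a secret key $\mathsf s$ and an encryption secret $\mathsf v$. We consider two choices for them.

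- *Ternary secrets.* $\mathsf s$ is uniform among the elements with $h$ coefficients in $\{\pm1\}$ and the rest zero. The coefficients of $\mathsf v$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\Gamma_s=1$.
- *Truncated Gaussian secrets.* $\mathsf s,\mathsf v\sim\psi$. Put $\Gamma_s=\Gamma$.

The operations, all modulo $\mathfrak q$, are as follows.

- $\mathsf{KeyGen}$. Draw $\mathsf s$, a uniform $\mathsf a$ and $\mathsf e\sim\psi$. The public key is $\mathsf{pk}=(-\mathsf{as}+\mathsf e,\mathsf a)$.
- $\mathsf{Enc}$. With fresh $\mathsf v$ and $\mathsf e_1,\mathsf e_2\sim\psi$, set $\mathsf{Enc}(\mathsf{pt})=\mathsf v\cdot\mathsf{pk}+(\mathsf{pt}+\mathsf e_1,\mathsf e_2)$.
- $\mathsf{Mult}$. The product of $(\mathsf c_0,\mathsf c_1)$ and $(\mathsf c_0',\mathsf c_1')$ is $(\mathsf c_0\mathsf c_0',\ \mathsf c_0\mathsf c_1'+\mathsf c_1\mathsf c_0',\ \mathsf c_1\mathsf c_1')$. Addition is componentwise.
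- $\mathsf{Dec}$. A tuple $(\mathsf c_j)_j$ decrypts to $\sum_j\mathsf c_j\mathsf s^j$, with coefficients taken in $[-\mathfrak q/2,\mathfrak q/2)$.

With ternary secrets, the public key and the encryption are those of the modified CKKS cryptosystem of Chen et al. (2025). As in that paper, $Q$ denotes unbiased random rounding. It sends each coordinate $z$ independently to $\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and to $\lfloor z\rfloor$ otherwise.

**Definition 1.** An adversary receives $\mathsf{pk}$, chooses $\mathsf{pt}_0,\mathsf{pt}_1$, and receives $\mathsf{Enc}(\mathsf{pt}_b)$ for a uniform bit $b$. The cryptosystem is *IND-CPA secure* if every efficient adversary guesses $b$ with probability negligibly close to $\frac12$.

### 2.2 Multi-participant ARX system

Let $p,q$ be the known orders and $d=p+q$. Sensor $i\in\{1,\dots,n\}$ observes the input $u_{i,k}$ and the output $y_{i,k}$ of

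$$y_{i,k+1}=\varphi_{i,k}^\top\theta+w_{i,k+1},\qquad k=0,\dots,K.\tag{2}$$

Here $\varphi_{i,k}=(y_{i,k},\dots,y_{i,k-p+1},u_{i,k},\dots,u_{i,k-q+1})^\top$, the parameter $\theta\in\mathbb R^d$ is unknown, and $w_{i,k+1}$ is the system noise. A bound $G$ on all $|u_{i,k}|$ and $|y_{i,k}|$ is known.

We keep the attack model of Chen et al. (2025), in which a designated Sensor $i_0$ is honest. The adversary may

- read every message;
- collude with the fusion center and any set $\mathcal C\not\ni i_0$ of sensors, all of which follow the protocol;
- run polynomial-time quantum algorithms.

The aim is to estimate $\theta$ securely with a small $\Gamma$ and with cryptographic parameters independent of $K$.

## 3 Main results

### 3.1 Algorithm design

Fix a rational resolution $\delta>0$ and a block length $K_0\ge1$. Put $D=\lceil\delta G\rceil$ and $E_0=(2N\Gamma_s+1)\Gamma$. Choose $N$, an integer scaling factor $\Delta$ and the modulus so that

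$$\begin{gathered}N\ge d(d+1),\qquad \Delta>4nK_0(2d+1)DE_0+2E_0\sqrt{nK_0N},\\ \mathfrak q\ge\Delta^2(2nK_0D^2+1).\end{gathered}\tag{3}$$

These conditions do not involve $K$, and they allow a modulus polynomial in $N$.

**Algorithm 1** (depth-one secure identification).

1. Sensor $i_0$ runs $\mathsf{KeyGen}$ and publishes $\mathsf{pk}$.
2. At time $k$, Sensor $i$ draws $\xi_{i,k}=Q(\delta\varphi_{i,k})$ and $\zeta_{i,k}=Q(\delta(\varphi_{i,k}^\top,y_{i,k+1})^\top)$ with fresh, independent randomness. It sends $\mathsf{Enc}(\Delta\mathsf f_{i,k})$ and $\mathsf{Enc}(\Delta\mathsf g_{i,k})$ to the fusion center, where
$$\mathsf f_{i,k}=\sum_{l=1}^{d}\xi_{i,k}^{(l)}x^{l-1},\qquad \mathsf g_{i,k}=\sum_{j=1}^{d+1}\zeta_{i,k}^{(j)}x^{d(j-1)}.\tag{4}$$
3. The fusion center multiplies the two ciphertexts of each pair $(i,k)$. It splits $\{0,\dots,K\}$ into blocks of at most $K_0$ times. For each block, it adds the products over all sensors and times and sends the sum to Sensor $i_0$.
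4. Sensor $i_0$ decrypts each sum, divides by $\Delta^2$, rounds the coefficients to the nearest integers, and adds the results. It forms the $d\times(d+1)$ matrix $[A_K\ \ c_K]$ whose $(l,j)$ entry is $\delta^{-2}$ times the coefficient of $x^{l-1+d(j-1)}$.
5. Sensor $i_0$ releases only
$$\hat\theta_{K+1}=\begin{cases}A_K^{-1}c_K,& s_{\min}(A_K)\ge\sqrt{K+1},\\ 0,&\text{otherwise.}\end{cases}\tag{5}$$

Because the noise is truncated, Step 4 removes it with certainty.

**Lemma 1.** Suppose that (3) holds and the data are bounded by $G$. Then, for every $K$ and every outcome of the randomness, no plaintext overflow occurs and

$$[A_K\ \ c_K]=\delta^{-2}\sum_{k=0}^K\sum_{i=1}^n\xi_{i,k}\zeta_{i,k}^\top.\tag{6}$$

**Proof.** See Appendix A. ∎

**Remark 1.** The ingredients of Algorithm 1 are known. Nikolaenko et al. (2013) aggregate normal equations under encryption, and Fan and Vercauteren (2012) remove encryption noise by rounding. Using two independent quantizations to avoid bias is the double sampling of Zhang et al. (2017). See Hill and Slawski (2026) for regression from dithered data.

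**Remark 2.** Only Sensor $i_0$ holds a secret key. That sensor is also trusted in Chen et al. (2025), where the re-encryption keys encrypt all other secret keys under its key. Here it decrypts one sum per block instead of a single estimate. No evaluation key, re-encryption or bootstrapping is needed.

### 3.2 Security analysis

We first fix the underlying problem and the two hardness assumptions.

**Definition 2.** Let $\mathcal S$ be a law on $R_{\mathfrak q}$ and $\chi$ a law on $\mathbb Z$. The problem $\mathrm{RLWE}(N,T,\mathcal S,\chi)$ is to distinguish $T$ uniform pairs in $R_{\mathfrak q}^2$ from $(\mathsf a_l,\mathsf a_l\mathsf s+\mathsf e_l)_{l\le T}$. Here $\mathsf s\sim\mathcal S$, the uniform $\mathsf a_l$ and the $\mathsf e_l\sim\chi$ are independent. The advantage $\mathsf{adv}_\chi(\mathscr B)$ of an algorithm $\mathscr B$ is the absolute difference of its two acceptance probabilities. The problem is *hard* if every efficient algorithm has negligible advantage.

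**Assumption 1** (at width $\sigma_0$). $\mathrm{RLWE}(N,2,\mathcal S,\chi_{\sigma_0})$ is hard for each of the two ternary laws $\mathcal S$ of Section 2.1.

**Assumption 2.** The modulus $\mathfrak q$ is odd and squarefree. With $m$ the least power of two that is at least $4(\log_2N)^2$, the problem $\mathrm{RLWE}(N/m,3m,\text{uniform},\chi_\sigma)$ modulo $\mathfrak q$ is hard.

**Remark 3.** Both assumptions concern untruncated noise, and only one is needed at a time. For $\sigma_0=\sigma$, Assumption 1 is the two-sample case of the assumption used by Chen et al. (2025). Assumption 2 is the standard uniform-secret form, in dimension $\Theta(N/\ln^2N)$.

The next lemma bounds the effect of truncation by a multiplicative factor. For a polynomially bounded odd integer $\kappa\ge1$, put $\sigma_0=\sigma/\sqrt\kappa$ and

$$W=\Big(\sum_{g\in\mathbb Z}(-1)^g\chi_{\sigma_0}(g)\Big)^{-1},\quad \Lambda=\frac{1+\varepsilon W}{1-\varepsilon},\quad \varrho=N\exp\Big(\frac{\pi^2\sigma_0^2}{2}-\frac{\Gamma^2}{2\sigma^2}\Big).\tag{7}$$

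**Lemma 2.** Let $\mathfrak q$ and $\mathcal S$ be arbitrary, and let $T$ be polynomially bounded. For every algorithm $\mathscr B$ for $\mathrm{RLWE}(N,T,\mathcal S,\psi)$, there is an algorithm $\mathscr B'$ for $\mathrm{RLWE}(N,T,\mathcal S,\chi_{\sigma_0})$ such that

$$\mathsf{adv}_\psi(\mathscr B)\le\Lambda^{NT}\big(\mathsf{adv}_{\chi_{\sigma_0}}(\mathscr B')+2^{-N^2}\big).\tag{8}$$

The algorithm $\mathscr B'$ calls $\mathscr B$ once and otherwise runs in classical polynomial time. If $\varrho\le N/4$, then $\Lambda^{NT}\le e^{8T\varrho}$.

**Proof.** See Appendix B. ∎

**Remark 4.** The reduction adds random shifts to its input and flips the answer according to a sign attached to them. Such quasi-probability sampling is used in quantum error mitigation (Temme et al., 2017), and signed kernels appear in the statistical reductions of Lou et al. (2024). The closest idea is due to Geier and Vasudevan (2026). For learning parity with noise, they undo a Bernoulli($\beta$) perturbation at the cost of a factor $1-2\beta$ in advantage.

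A discrete Gaussian is a signed sum of independent Bernoulli variables (see Kemp, 1997), but undoing all of them would cost $W^{NT}$. Lemma 2 inverts the Gaussian only on the tail part of (1), which has weight $\varepsilon$.

Since $W$ grows exponentially in $\sigma_0^2$, wide noise needs a different argument if the assumption is to keep the same width.

**Lemma 3.** Suppose that Assumption 2 holds and

$$\Gamma\ge\sigma\sqrt{2\ln N}.\tag{9}$$

Then $\mathrm{RLWE}(N,2,\psi,\psi)$ is hard.

**Proof.** See Appendix C. ∎

**Remark 5.** Inclusion-exclusion reduces Lemma 3 to prescribing the noise in at most $\log_2N$ coefficients. This is done by a ring analogue of the first-is-errorless reduction of Brakerski et al. (2013), with subring samples assembled as in Gentry et al. (2013). The last step is the normal form of Applebaum et al. (2009).

IND-CPA security does not cover released decryptions, which for CKKS can expose the key (Li and Micciancio, 2021). For Algorithm 1 we therefore use a notion that includes the estimate.

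**Definition 3.** An adversary receives $\mathsf{pk}$ and chooses rational data, bounded by $G$, for all sensors.

- In the *real* experiment, it then receives all messages of Algorithm 1, including $\hat\theta_{K+1}$, and the randomness of the sensors in $\mathcal C$.
- The *ideal* experiment differs in two ways. The public key and the ciphertexts of the sensors outside $\mathcal C$ are independent uniform pairs, and $\hat\theta_{K+1}$ is computed directly from (5) and (6).

Algorithm 1 is *secure with released estimate* if, for every $\mathcal C\not\ni i_0$ and every polynomially bounded $K$, every efficient adversary has negligible advantage in distinguishing the experiments.

In the ideal experiment, the honest sensors' data affect what the adversary receives only through $\hat\theta_{K+1}$.

**Theorem 1.** Suppose that one of the following holds.

(a) The secrets are ternary, $\sigma$ is constant, Assumption 1 holds at width $\sigma$, and $\Gamma\ge\sigma\sqrt{2\ln N}$.

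(b) The secrets are truncated Gaussian, Assumption 2 holds, and $\Gamma\ge\sigma\sqrt{2\ln N}$.

(c) The secrets are ternary, Assumption 1 holds at width $\sigma/\sqrt\kappa$ for an odd $\kappa$ as in (7), and $\varrho=O(\ln N)$.

Then the cryptosystem is IND-CPA secure. If (3) also holds, Algorithm 1 is secure with released estimate.

**Proof.** See Appendix D. ∎

**Remark 6.** For constant $\sigma$, case (a) gives the IND-CPA conclusion of Theorem 1 of Chen et al. (2025) with $\sqrt{\ln N}$ in place of $\ln N$. Their argument cannot reach this range: for $\sigma\ge1$ and $\Gamma=O(\sigma\sqrt{\ln N})$, one has $\varepsilon\ge\chi_\sigma(\lfloor\Gamma\rfloor+1)\ge N^{-O(1)}$.

Their Lemma 1 allows any polynomial number of samples per secret. We do not claim this under (9), and the cryptosystem needs only two. The loss in case (a) is constant in $N$ but can be very large, so concrete parameters should be chosen from (8).

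The threshold (9) is optimal to first order for the method of Lemma 2, whose loss is the total weight of a signed mixture.

**Proposition 1.** Fix $\sigma>0$ and $0<\eta<2$. Let $\Gamma\le\sigma\sqrt{(2-\eta)\ln N}$ and $\mathfrak q\ge2\Gamma+2$. Every signed measure $\mu$ on $R_{\mathfrak q}$ with $\|\chi_\sigma^{\otimes N}*\mu-\psi^{\otimes N}\|_1\le\frac12$, where both laws are reduced modulo $\mathfrak q$, satisfies

$$\|\mu\|_1\ge\tfrac12\exp\big(N^{\eta/2-o(1)}\big).$$

**Proof.** See Appendix E. ∎

Proposition 1 limits a class of reductions. It does not give an attack below the threshold.

### 3.3 Convergence analysis

We use the following assumptions on the system.

**Assumption 3.** There is a filtration $\{\mathcal F_k\}$ to which $\varphi_{i,k}$ and $w_{i,k}$ are adapted, with $\mathbb E(w_{i,k+1}\mid\mathcal F_k)=0$. Moreover, $|w_{i,k}|\le L$ and $|u_{i,k}|,|y_{i,k}|\le G$.

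**Assumption 4.** There are $\varpi>0$ and an integer $t\ge1$ such that, almost surely, $\sum_{i=1}^n\sum_{l=k}^{k+t-1}\varphi_{i,l}\varphi_{i,l}^\top\ge t\varpi I_d$ for all $k\ge0$.

**Remark 7.** Assumption 3 holds for a stable system with bounded initial values, bounded non-anticipating inputs and bounded i.i.d. zero-mean noise. This is the setting of Chen et al. (2025). Assumption 4 is their cooperative excitation condition.

Let $\Phi_K=\sum_{k=0}^K\sum_{i=1}^n\varphi_{i,k}\varphi_{i,k}^\top$, and let $\lambda_K$ be its least eigenvalue. Put $\bar G=G+1/\delta$ and

$$C_1=2\sqrt d\,n\bar G\Big(L+\frac{1+\|\theta\|_1}{\delta}\Big),\quad C_2=\frac{4dn\bar G}{\delta},\quad C=(\|\theta\|+C_1)(1+C_2).$$

**Theorem 2.** Under Assumption 3 and (3), for every $K\ge0$,

$$\mathbb E\big[\lambda_K^2\|\hat\theta_{K+1}-\theta\|^2\big]\le C^2(K+1).\tag{10}$$

If Assumption 4 also holds, then for every $K\ge t-1$,

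$$\mathbb E\|\hat\theta_{K+1}-\theta\|^2\le\frac{4C^2}{\varpi^2(K+1)},\tag{11}$$

and $\|\hat\theta_{K+1}-\theta\|=O(\sqrt{\ln K/K})$ almost surely.

**Proof.** See Appendix F. ∎

**Remark 8.** Compared to the rate $O(K^{-p_1})$ of Chen et al. (2025), the bound (11) reaches the classical parametric exponent $1$. Its constant does not depend on $N,\sigma,\Gamma,\Delta$ or $\mathfrak q$, and the algorithm does not need to know $t$ or $\varpi$. By (10), mean square convergence holds whenever $\lambda_K/\sqrt K$ has a deterministic lower bound that tends to infinity.

Theorems 1 and 2 combine as follows.

**Corollary 1.** Suppose that (3), Assumptions 3 and 4, and one case of Theorem 1 hold. With one choice of $(\sigma,\Gamma,\Delta,\mathfrak q)$ for each $N$, Algorithm 1 is secure with released estimate for all polynomially bounded horizons, and it satisfies (11) for all $K\ge t-1$.

**Proof.** None of the conditions on these parameters involves $K$, so both theorems apply to the same choice. ∎

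The trade-off in Corollary 1 of Chen et al. (2025) is therefore not inherent in the identification problem.

## 4 Numerical example

We evaluate the bounds for the parameters used by Chen et al. (2025): $N=2^{14}$, $\sigma=3.2$, $n=5$, $d=9$ and ternary secrets. The figures come from the formulas above, not from a simulation.

For the usual truncation $\Gamma=6\sigma$, the tail starts at $|g|=20$, and consecutive tail probabilities have ratio at most $e^{-41/20.48}$. This gives $9.3\cdot10^{-10}<\varepsilon<9.5\cdot10^{-10}$. Two truncated noise polynomials are thus at statistical distance about $2^{-15}$ from Gaussian ones. The statistical argument cannot certify a smaller advantage, and the condition of Chen et al. (2025) requires $\Gamma>43.9$.

Lemma 2, with $W$ computed from (B.3), gives the following losses for $T=2$.

| $\Gamma$ | $\kappa$ | assumed width $\sigma_0$ | $\varepsilon$ | $W$ | loss $\Lambda^{2N}$ |
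|---|---|---|---|---|---|
| $34$ | $1$ | $3.2$ | $<2.72\cdot10^{-27}$ | $<4.42\cdot10^{21}$ | $<1.49$ |
| $19.2=6\sigma$ | $5$ | $3.2/\sqrt5\approx1.43$ | $<9.5\cdot10^{-10}$ | $<12251$ | $<1.47$ |

Hence the $6\sigma$ truncation loses less than one bit of advantage relative to Gaussian RLWE of width $\sigma/\sqrt5$, with the same dimension, modulus and secret law. The narrower width is needed here, since (8) is vacuous for $\Gamma=6\sigma$ and $\kappa=1$.

Finally, take $\Gamma=6\sigma$, $K_0=2^{13}$ and $\delta G\le2^{16}$. Then $E_0<2^{20}$, and (3) holds with $\Delta=2^{58}$ and any $\mathfrak q\ge2^{165}$. The 180-bit modulus that Chen et al. (2025) use for $K=6000$ therefore serves every horizon. For $K=6000$, one decryption is enough.

## 5 Conclusion

Truncating the CKKS noise at $\sigma\sqrt{2\ln N}$ preserves IND-CPA security under Gaussian RLWE in two settings: constant width with ternary secrets, and polynomially bounded width with truncated Gaussian secrets and an odd squarefree modulus. For bounded, cooperatively exciting ARX data, a depth-one algorithm attains mean square error $O(1/K)$ with a fixed modulus and remains secure when its estimate is released. Two questions remain open here. One is whether a constant ratio $\Gamma/\sigma$ follows from polynomial hardness alone. The other is whether the designated honest sensor can be removed at comparable cost.

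## Appendix A. Proof of Lemma 1

In $R$ we have $\|\mathsf{ab}\|_\infty\le\|\mathsf a\|_1\|\mathsf b\|_\infty$. A fresh ciphertext of $\mathsf{pt}$ decrypts, modulo $\mathfrak q$, to $\mathsf{pt}+\mathsf n$, where $\mathsf n=\mathsf{ve}+\mathsf e_1+\mathsf e_2\mathsf s$ and $\|\mathsf n\|_\infty\le E_0$. A block sum therefore decrypts, modulo $\mathfrak q$, to

$$\Delta^2\sum\mathsf f_{i,k}\mathsf g_{i,k}+\sum\big(\Delta\mathsf f_{i,k}\mathsf n'_{i,k}+\Delta\mathsf g_{i,k}\mathsf n_{i,k}+\mathsf n_{i,k}\mathsf n'_{i,k}\big).\tag{A.1}$$

Each sum has at most $nK_0$ terms. Since $\|\mathsf f_{i,k}\|_1+\|\mathsf g_{i,k}\|_1\le(2d+1)D$, condition (3) bounds the coefficients of the second sum by

$$nK_0\big(\Delta(2d+1)DE_0+NE_0^2\big)<\Delta^2/4+\Delta^2/4.$$

The exponents $l-1+d(j-1)$ are distinct and smaller than $N$. The corresponding coefficient of $\mathsf f_{i,k}\mathsf g_{i,k}$ is thus $\xi_{i,k}^{(l)}\zeta_{i,k}^{(j)}$, of absolute value at most $D^2$.

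All coefficients of (A.1) are therefore smaller than $\Delta^2(nK_0D^2+\frac12)\le\mathfrak q/2$ in absolute value, so reduction modulo $\mathfrak q$ leaves them unchanged. Dividing by $\Delta^2$ and rounding removes the second sum. Adding over the blocks gives (6). ∎

## Appendix B. Proof of Lemma 2

For a summable function $f$ on $\mathbb Z$, write $\hat f(z)=\sum_gf(g)z^g$ for $|z|=1$. The proof has four steps.

**Step 1.** We factor the Gaussian. For $0<\rho<1$, let $\beta_\rho$ be the law on $\{-1,0,1\}$ with

$$\hat\beta_\rho(z)=(1+\rho z)(1+\rho/z)/(1+\rho)^2.$$

Jacobi's triple product identity (Andrews, 1976, Theorem 2.8) states that

$$\sum_{g\in\mathbb Z}r^{g^2}z^g=\prod_{j\ge1}(1-r^{2j})(1+r^{2j-1}z)(1+r^{2j-1}/z),\qquad |r|<1.$$

Take $r=e^{-1/(2\sigma^2)}$ and divide by the value at $z=1$. This gives $\hat\chi_\sigma=\prod_{j\text{ odd}}\hat\beta_{r^j}$, where $j$ runs over positive odd integers.

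Replacing $\sigma$ by $\sigma_0$ replaces $r$ by $r^\kappa$. Since $\kappa$ is odd, $\hat\chi_{\sigma_0}$ is the subproduct over the odd multiples of $\kappa$. The other factors describe a sum of independent variables, which is almost surely finite because $\sum_jr^j<\infty$. Its law $\nu$ satisfies

$$\chi_\sigma=\chi_{\sigma_0}*\nu.\tag{B.1}$$

For $\kappa=1$, $\nu$ is the point mass $\mathbf 1_{\{0\}}$.

**Step 2.** We invert $\chi_{\sigma_0}$. Let $Y,Y'$ be independent, each taking the value $g\ge0$ with probability $(1-\rho)\rho^g$. Then

$$\mathbb E(-z)^{Y-Y'}=\frac{(1-\rho)^2}{(1+\rho z)(1+\rho/z)}=\frac{\hat\beta_\rho(-1)}{\hat\beta_\rho(z)}.$$

Let $H$ be the sum of independent such differences, one for each $\rho=r^{\kappa j}$ with $j$ odd. Almost surely only finitely many are nonzero. By bounded convergence,

$$\mathbb E(-z)^H=\hat\chi_{\sigma_0}(-1)/\hat\chi_{\sigma_0}(z).$$

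The product formula shows that $0<\hat\chi_{\sigma_0}(-1)\le1$, so $W=1/\hat\chi_{\sigma_0}(-1)\ge1$. Putting $\iota(g)=(-1)^g\,\mathbb P(H=g)$, we obtain

$$W\,\chi_{\sigma_0}*\iota=\mathbf 1_{\{0\}}.\tag{B.2}$$

With $c=2\pi^2\sigma_0^2$, Poisson summation gives

$$W=\frac{\sum_{l\in\mathbb Z}e^{-cl^2}}{\sum_{l\in\mathbb Z}e^{-c(l+1/2)^2}}=e^{c/4}\,\frac{\sum_le^{-cl^2}}{\sum_le^{-cl^2}\cosh(cl)}\le e^{\pi^2\sigma_0^2/2}.\tag{B.3}$$

**Step 3.** We represent $\psi$ as a signed mixture. By (1), (B.1) and (B.2),

$$\psi=\chi_{\sigma_0}*\frac{\nu-\varepsilon W\,\tau*\iota}{1-\varepsilon}.\tag{B.4}$$

Define a random pair $(X,S)\in\mathbb Z\times\{\pm1\}$ as follows.

- With probability $1/(1+\varepsilon W)$, draw $X\sim\nu$ and set $S=1$.
- Otherwise, draw $Z\sim\tau$ and $H$ independently, and set $X=Z+H$ and $S=-(-1)^H$.

Let $e\sim\chi_{\sigma_0}$ be independent of $(X,S)$. Then (B.4) says that, for every bounded $f$,

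$$\mathbb E[S\,f(e+X)]=\Lambda^{-1}\sum_g\psi(g)f(g).\tag{B.5}$$

In particular, $\mathbb ES=\Lambda^{-1}$.

If $\varrho\le N/4$, then (1) and (B.3) give $\varepsilon\le\varepsilon W\le2\varrho/N\le\frac12$. Hence

$$\Lambda=1+\frac{\varepsilon(1+W)}{1-\varepsilon}\le1+\frac{8\varrho}N,$$

and so $\Lambda^{NT}\le e^{8T\varrho}$.

**Step 4.** We construct $\mathscr B'$. Write all outputs as $\pm1$, so that an advantage is half the absolute difference of two expected outputs. On input $(\mathsf a_l,\mathsf b_l)_{l\le T}$, the algorithm $\mathscr B'$ draws an independent pair $(X,S)$ for each of the $NT$ coefficients of $\mathsf b_1,\dots,\mathsf b_T$. It adds each $X$ to its coefficient, runs $\mathscr B$, and multiplies the answer by the product of all the signs $S$.

Suppose that the input is a Gaussian RLWE instance. Condition on $\mathsf s$ and the $\mathsf a_l$, and apply (B.5) to one coefficient at a time. The expected output of $\mathscr B'$ is $\Lambda^{-NT}$ times that of $\mathscr B$ on an instance with noise $\psi$.

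Suppose that the input is uniform. The shifted input is then uniform and independent of the signs. The expected output of $\mathscr B'$ is $(\mathbb ES)^{NT}=\Lambda^{-NT}$ times that of $\mathscr B$ on a uniform input.

With exact sampling, therefore, $\mathsf{adv}_\psi(\mathscr B)=\Lambda^{NT}\mathsf{adv}_{\chi_{\sigma_0}}(\mathscr B')$.

It remains to sample efficiently. The numbers $r^j$, the geometric laws and the law $\tau$ all decay geometrically with ratio at most $r$, and $1/(1-r)$ is polynomially bounded. Keep polynomially many factors and values, and compute the probabilities to polynomially many bits. This samples all $NT$ pairs in polynomial time within statistical distance $2^{-N^2-1}$. The advantage changes by at most $2^{-N^2}$, which proves (8). ∎

## Appendix C. Proof of Lemma 3

Let $N$ be large, $\ell=\log_2N$ and $N'=N/m$. Note that $m/\ell\ge4\ell$.

The subring $R'=\mathbb Z[x^m]$ of $R$ is the ring of dimension $N'$, and $R$ is free over it with basis $1,x,\dots,x^{m-1}$. An element of $R_{\mathfrak q}^3$ thus consists of $3m$ *components* in $R'_{\mathfrak q}$, which partition its $3N$ coefficients. The proof has five steps.

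**Step 1.** We show that a fraction at least $1/(2\log_2\mathfrak q)$ of $R_{\mathfrak q}$ consists of units.

For a prime $\mathfrak p\mid\mathfrak q$, let $f$ be its order modulo $2N$. Then $R/\mathfrak pR$ is a product of $N/f$ fields of size $\mathfrak p^f=2Nj_{\mathfrak p}+1$, for some integer $j_{\mathfrak p}\ge1$. Its fraction of non-units is at most $N/\mathfrak p^f<1/(2j_{\mathfrak p})$. Different primes give different $j_{\mathfrak p}$. If $\mathfrak q$ has $w\le\log_2\mathfrak q$ prime factors, the fraction of units in $R_{\mathfrak q}$ is therefore at least

$$\prod_{j=1}^w\Big(1-\frac1{2j}\Big)\ge\frac1{2w}.$$

Invertibility is tested by a determinant and a gcd. Hence a uniform unit can be sampled efficiently, up to negligible error.

**Step 2.** Let $J$ be a set of at most $\ell$ components, and let $V\subset R_{\mathfrak q}^3$ consist of the elements that vanish on $J$. Let $\tilde{\mathsf a}$ be uniform on $V$, and let $\mathsf u$ be an independent uniform unit. We show that, up to a negligible error that does not depend on $J$,

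$$\mathsf u\tilde{\mathsf a}\text{ is uniform on }R_{\mathfrak q}^3,\qquad\text{and}\qquad V+R_{\mathfrak q}\tilde{\mathsf a}=R_{\mathfrak q}^3.\tag{C.1}$$

The ring $R'_{\mathfrak q}$ is a product of at most $N'\log_2\mathfrak q$ fields $F$ of odd characteristic, each with $|F|>2N'$. Accordingly, $R_{\mathfrak q}$ is a product of algebras $\mathcal R=F[x]/(x^m-\gamma)$ with $\gamma\ne0$. The module $V$ splits in the same way, and $\tilde{\mathsf a}$ and $\mathsf u$ have independent factors.

We work in one factor and keep the same letters. Since $x^m-\gamma$ is separable, $\mathcal R$ is a product of at most $m$ extensions of $F$. Its fraction of non-units is at most $m/|F|\le\frac12$.

For $\mathsf c,\mathsf y\in\mathcal R^3$, let $\langle\mathsf c,\mathsf y\rangle\in F$ be the constant coefficient of $\sum_i\mathsf c_i\mathsf y_i$. This form is nondegenerate, and $\langle\mathsf c,\mathsf{uy}\rangle=\langle\mathsf{uc},\mathsf y\rangle$. It pairs $x^j$ only with $x^{(m-j)\bmod m}$, so $V^\perp$ is spanned by at most $\ell$ monomial vectors.

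Let $\mathsf c\in V^\perp$ and $\mathsf c_i\ne0$. We claim that

$$\dim_F(\mathsf c_i\mathcal R)\ge m/\ell\ge4\ell.\tag{C.2}$$

This is a form of the uncertainty principle of Donoho and Stark (1989). The supports of the elements $x^j\mathsf c_i$ have size at most $\ell$ and cover all $m$ positions. Choose these elements one at a time so that each covers a new position, until all positions are covered. At least $m/\ell$ are chosen, and they are linearly independent. This proves (C.2).

For the first claim in (C.1), fix a nontrivial additive character $\omega$ of $F$. The Fourier coefficients of $\mathsf u\tilde{\mathsf a}$ are

$$\mathbb E\,\omega(\langle\mathsf c,\mathsf u\tilde{\mathsf a}\rangle)=\mathbb P(\mathsf{uc}\in V^\perp)=:P(\mathsf c).$$

Let $\mathsf c\in V^\perp\setminus\{0\}$. By (C.2), a uniform element of $\mathcal R$ multiplies $\mathsf c$ into $V^\perp$ with probability at most $|F|^{\ell-4\ell}$. Hence $P(\mathsf c)\le2|F|^{-3\ell}$. The function $P$ is invariant under multiplication by units, so substituting $\mathsf c'=\mathsf{uc}$ gives

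$$\sum_{\mathsf c\ne0}P(\mathsf c)^2=\mathbb E\sum_{\mathsf c\ne0}\mathbf 1_{\{\mathsf{uc}\in V^\perp\}}P(\mathsf c)=\sum_{\mathsf c'\in V^\perp\setminus\{0\}}P(\mathsf c')\le2|F|^{-2\ell}.$$

By Parseval's identity and the Cauchy-Schwarz inequality, $\mathsf u\tilde{\mathsf a}$ is within statistical distance $|F|^{-\ell}$ of uniform.

If the second claim fails, some nonzero $\mathsf c\in V^\perp$ is orthogonal to $\mathcal R\tilde{\mathsf a}$. This means that $\sum_i\mathsf c_i\tilde{\mathsf a}_i=0$. Fix $\mathsf c$ and an index $i$ with $\mathsf c_i\ne0$. The element $\tilde{\mathsf a}_i$ is uniform on a subspace of codimension at most $\ell$ and is independent of the other two. By (C.2), $\mathsf c_i\tilde{\mathsf a}_i$ is uniform on a subspace of dimension at least $3\ell$. A union bound over $\mathsf c$ bounds the failure probability by $|F|^{-2\ell}$.

Summing over the factors, the total error in (C.1) is at most $2N'(\log_2\mathfrak q)(2N')^{-\ell}$, which is negligible.

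**Step 3.** We prescribe the noise in a few coefficients. For a subset $I$ of the $3N$ coefficients, let $P_I$ be the product law that is $\tau$ on $I$ and $\chi_\sigma$ elsewhere. Suppose that $|I|\le\ell$, and let $J$ be the set of components that meet $I$.

Take an instance of the problem in Assumption 2 and assign its $3m$ pairs to the $3m$ components. Replace the pairs in $J$ by $(0,0)$. This defines $\tilde{\mathsf a},\tilde{\mathsf b}\in V$. Draw $\mathsf e^J$, which vanishes outside $J$ and follows $P_I$ on $J$. Draw a uniform unit $\mathsf u$ and a uniform $\mathsf z\in R_{\mathfrak q}$. Output

$$(\mathsf a,\mathsf b)=(\mathsf u\tilde{\mathsf a},\ \tilde{\mathsf b}+\mathsf z\tilde{\mathsf a}+\mathsf e^J).\tag{C.3}$$

Suppose that the input consists of RLWE samples with secret $\mathsf s'\in R'_{\mathfrak q}$. Then $\mathsf b=\mathsf{sa}+\mathsf e$ with $\mathsf s=\mathsf u^{-1}(\mathsf s'+\mathsf z)$ and $\mathsf e\sim P_I$. The secret $\mathsf s$ is uniform, and $\mathsf s,\mathsf a,\mathsf e$ are independent. By (C.1), the output is negligibly close to three samples in $R_{\mathfrak q}$ with a uniform secret and noise $P_I$.

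Suppose that the input is uniform. Given $(\tilde{\mathsf a},\mathsf u)$, the sum $\tilde{\mathsf b}+\mathsf z\tilde{\mathsf a}$ is uniform on $V+R_{\mathfrak q}\tilde{\mathsf a}$. By (C.1), the output is negligibly close to uniform.

**Step 4.** We show that $\mathrm{RLWE}(N,3,\text{uniform},\psi)$ is hard.

Let $\mathscr B$ be efficient with outputs $\pm1$. Let $\alpha(I)$ be its expected output on samples with noise $P_I$, minus its expected output on uniform pairs. By (1),

$$\psi^{\otimes3N}=(1-\varepsilon)^{-3N}\sum_I(-\varepsilon)^{|I|}P_I,$$

and the weights sum to one. Let $I$ be random, containing each coefficient independently with probability $\varepsilon/(1+\varepsilon)$. Then

$$2\,\mathsf{adv}_\psi(\mathscr B)=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{3N}\big|\mathbb E[(-1)^{|I|}\alpha(I)]\big|.\tag{C.4}$$

By (9), $\varepsilon\le2/N$. The prefactor is thus at most $e^{24}$, and $\mathbb P(|I|>\ell)\le6^\ell/\ell!$ is negligible.

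Consider the following algorithm for the problem in Assumption 2. It draws $I$ and answers at random if $|I|>\ell$. Otherwise it runs $\mathscr B$ on (C.3) and multiplies the answer by $(-1)^{|I|}$. All its sampling is efficient up to negligible error. By Step 3 and (C.4), its advantage is at least $e^{-24}\mathsf{adv}_\psi(\mathscr B)$ minus a negligible term. Hence $\mathsf{adv}_\psi(\mathscr B)$ is negligible.

**Step 5.** We pass to a secret drawn from $\psi$. Take three pairs for the problem of Step 4. If $\mathsf a_1$ is not a unit, answer at random. Otherwise put

$$\mathsf a_l'=-\mathsf a_l\mathsf a_1^{-1},\qquad\mathsf b_l'=\mathsf b_l+\mathsf a_l'\mathsf b_1,\qquad l=2,3.$$

Uniform pairs remain uniform. For RLWE samples, the $\mathsf a_l'$ are uniform and $\mathsf b_l'=\mathsf a_l'\mathsf e_1+\mathsf e_l$, which is an instance of $\mathrm{RLWE}(N,2,\psi,\psi)$. By Step 1, this reduction loses a factor of at most $2\log_2\mathfrak q$. The lemma follows from Step 4. ∎

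## Appendix D. Proof of Theorem 1

The proof has three steps.

**Step 1.** We show that two-sample RLWE with noise $\psi$ is hard for the laws of both $\mathsf s$ and $\mathsf v$.

In case (b), this is Lemma 3. In case (c), $\varrho\le N/4$ for large $N$, so the loss in Lemma 2 is at most $e^{16\varrho}=N^{O(1)}$. The claim then follows from Assumption 1. Case (a) is contained in case (c), with $\kappa=1$ and $\varrho\le e^{\pi^2\sigma^2/2}$.

**Step 2.** Consider an efficient experiment that uses the key generation only through $\mathsf{pk}$. Mark polynomially many of its encryptions, say $M$, whose randomness is used nowhere else. We show that replacing $\mathsf{pk}$ and the marked ciphertexts by independent uniform pairs changes the acceptance probability negligibly.

Given a challenge pair $(\mathsf a_1,\mathsf b_1)$ for the law of $\mathsf s$, put $\mathsf{pk}=(\mathsf b_1,-\mathsf a_1)$. This is either a true public key or a uniform pair. By Step 1, we may therefore take $\mathsf{pk}$ uniform.

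Next take two challenge pairs for the law of $\mathsf v$ and put $\mathsf{pk}=(\mathsf a_1,\mathsf a_2)$. Choose $j$ uniformly in $\{1,\dots,M\}$. Make the marked ciphertexts before the $j$-th uniform, and compute those after it honestly. Let the $j$-th be $(\mathsf b_1+\mathsf{pt},\mathsf b_2)$, where $\mathsf{pt}$ is its plaintext.

This ciphertext is an honest encryption if the challenge is an RLWE instance, and it is uniform otherwise. The differences telescope over $j$. Replacing all marked ciphertexts thus changes the acceptance probability by $M$ times the advantage of this algorithm, which is negligible by Step 1.

**Step 3.** In the IND-CPA experiment, mark the challenge ciphertext. After the replacement, the adversary's view is independent of $b$. This proves IND-CPA security.

Now assume (3). By Lemma 1, the real experiment of Definition 3 is unchanged if $\hat\theta_{K+1}$ is computed from (5) and (6). This takes polynomial time in rational arithmetic and uses neither $\mathsf s$ nor any encryption randomness. The messages of the fusion center are functions of the sensors' ciphertexts.

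Mark the encryptions of all sensors outside $\mathcal C$. The replacement of Step 2 then turns the real experiment into the ideal one. ∎

## Appendix E. Proof of Proposition 1

Let $g=\lfloor\Gamma\rfloor$ and $\mathcal I=\{-g,\dots,g\}$ modulo $\mathfrak q$. Each translate of $\mathcal I$ misses one of the $2g+2$ distinct residues $-g,\dots,g+1$. Each of these residues has mass at least $\chi_\sigma(g+1)$. Hence every translate of $\mathcal I^N$ has Gaussian mass at most $\exp(-N\chi_\sigma(g+1))$.

Since $\psi^{\otimes N}(\mathcal I^N)=1$,

$$\tfrac12\le(\chi_\sigma^{\otimes N}*\mu)(\mathcal I^N)\le\|\mu\|_1\exp(-N\chi_\sigma(g+1)).$$

For fixed $\sigma$, the bound on $\Gamma$ gives $\chi_\sigma(g+1)\ge N^{-1+\eta/2-o(1)}$. The claim follows. ∎

## Appendix F. Proof of Theorem 2

Write $\xi_{i,k}/\delta=\tilde\varphi_{i,k}$ and $\zeta_{i,k}/\delta=(\check\varphi_{i,k}^\top,\check y_{i,k+1})^\top$. Put $\Xi_K=\|A_K-\Phi_K\|_F$ and $r_K=c_K-A_K\theta$. By Lemma 1,

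$$A_K-\Phi_K=\sum_{k=0}^K\sum_{i=1}^n\big(\tilde\varphi_{i,k}\check\varphi_{i,k}^\top-\varphi_{i,k}\varphi_{i,k}^\top\big),$$

$$r_K=\sum_{k=0}^K\sum_{i=1}^n\tilde\varphi_{i,k}\big(\check y_{i,k+1}-\check\varphi_{i,k}^\top\theta\big).$$

The proof has three steps.

**Step 1.** We bound $\Xi_K$ and $\|r_K\|$ in $L^4$.

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the quantizer randomness used before time $k$. The quantizer randomness is independent of the system. The $k$-th term of each sum is $\mathcal G_{k+1}$-measurable.

Given $\mathcal G_k$ and $\mathcal F_{k+1}$, the two quantizations at time $k$ are independent and unbiased. The $k$-th terms therefore have conditional means $0$ and $\sum_i\varphi_{i,k}w_{i,k+1}$, respectively. By Assumption 3, both have conditional mean zero given $\mathcal G_k$. Thus both sums are martingales.

Quantization moves each coordinate by at most $1/\delta$. By (2), the entries of the increments are bounded, respectively, by

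$$\frac{2n\bar G}\delta\qquad\text{and}\qquad n\bar G\Big(L+\frac{1+\|\theta\|_1}\delta\Big).$$

For a sum $Z$ of $K+1$ martingale differences bounded by $b$, the inequality of Azuma (1967) states that

$$\mathbb P(|Z|\ge z)\le2\exp\Big(-\frac{z^2}{2(K+1)b^2}\Big).\tag{F.1}$$

Integrating gives $\mathbb EZ^4\le16(K+1)^2b^4$. The Euclidean norm of an array of $M$ such entries therefore has $L^4$ norm at most $2b\sqrt{M(K+1)}$. Taking $M=d^2$ and $M=d$ yields

$$(\mathbb E\,\Xi_K^4)^{1/4}\le C_2\sqrt{K+1},\qquad(\mathbb E\|r_K\|^4)^{1/4}\le C_1\sqrt{K+1}.\tag{F.2}$$

**Step 2.** We prove (10). We always have $\lambda_K\le s_{\min}(A_K)+\Xi_K$.

If $s_{\min}(A_K)\ge\sqrt{K+1}$, then $\hat\theta_{K+1}-\theta=A_K^{-1}r_K$, and so

$$\lambda_K\|\hat\theta_{K+1}-\theta\|\le\|r_K\|\big(1+\Xi_K/\sqrt{K+1}\big).$$

Otherwise $\hat\theta_{K+1}=0$ and $\lambda_K\le\sqrt{K+1}+\Xi_K$. In both cases,

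$$\lambda_K\|\hat\theta_{K+1}-\theta\|\le\big(\|r_K\|+\sqrt{K+1}\,\|\theta\|\big)\Big(1+\frac{\Xi_K}{\sqrt{K+1}}\Big).$$

The $L^2$ norm of a product is at most the product of the $L^4$ norms. Hence (F.2) gives (10).

**Step 3.** Suppose that Assumption 4 holds and $K+1\ge t$. Then

$$\lambda_K\ge t\varpi\lfloor(K+1)/t\rfloor\ge\varpi(K+1)/2,$$

so (10) implies (11).

Finally, apply (F.1) with $z=2b\sqrt{(K+1)\ln(K+1)}$. By the Borel-Cantelli lemma, $\Xi_K$ and $\|r_K\|$ are $O(\sqrt{K\ln K})$ almost surely. Thus, for all large $K$, $s_{\min}(A_K)\ge\varpi(K+1)/4\ge\sqrt{K+1}$, and

$$\|\hat\theta_{K+1}-\theta\|\le\frac{4\|r_K\|}{\varpi(K+1)}=O\big(\sqrt{\ln K/K}\big).\qquad∎$$
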